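# CONVERGENCE WITHOUT SUFFICIENT DECREASE: A NONRESONANCE CONDITION FOR ANALYTIC ALGORITHMS MODELED BY POINT-TO-SET MAPS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A convergence theorem is proved for descent algorithms that remain in a compact set, choose among finitely many real analytic maps, and make progress when their steps are short. The usual requirement of uniform decrease is replaced by an arithmetic one: no product of the factors by which the step length changes may equal one.

The theorem is applied to gradient and Levenberg–Marquardt methods that accept any decrease of the cost. The step length is multiplied by $\gamma>1$ after a success, and by $\beta<1$ after a failure or when it exceeds a fixed bound. If $\log\gamma/\log\beta$ is irrational, these methods converge to a single stationary point for every analytic cost and every starting point whose level set is bounded. They also satisfy an Armijo inequality, which they never test, once in every $m$ iterations, where $m$ depends on the problem. If $\log\gamma/\log\beta$ is rational, each method fails on a polynomial in one variable, from an open interval of starting points. The convergence result is false for $C^\infty$ costs.

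## 1. Introduction

An algorithm need not converge merely because it lowers the cost at every iteration. The general convergence theorems of Zangwill [18], Polak [12] and their successors therefore add some uniformity to the decrease. Tishyadhigama, Polak and Klessig [14] arranged these theorems in a hierarchy and found conditions implied by all the others they considered. To separate their two most general classes for continuous costs, they used the Armijo gradient method [2] with its sufficient decrease parameter set to zero [14, (A.9)]. That method accepts every step that lowers the cost, a test now called *simple decrease*. Their example concerns one function of one variable. It raises the question whether a gradient method with simple decrease can be relied upon for an entire class of problems.

The question is of practical interest, since simple decrease is the test in Marquardt's algorithm [11] and in the "bold driver" rule for training neural networks [5], [17]. The accepted answer is negative, because the iterates can approach a cycle on which the cost is constant; see [6, Section 1.2] and [13, Counterexample 3.2].

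This paper has two aims. The first is to give general convergence conditions under which uniform decrease is a conclusion rather than a hypothesis. The second is to determine exactly which step length factors make simple decrease sufficient for analytic costs.

Suppose the step length is multiplied by $\gamma>1$ after a success, and by $\beta\in(0,1)$ after a failure or when it exceeds a fixed bound. We prove that the gradient and Levenberg–Marquardt methods converge on all analytic problems with bounded level sets **if and only if $\log\gamma/\log\beta$ is irrational**. Thus Marquardt's choice $\gamma=1/\beta$ can fail. The choice $\gamma=3$, $\beta=1/2$, of the unequal kind recommended on empirical grounds in [16], cannot. There is no exceptional set of costs or starting points, and stationary points may be degenerate or nonisolated.

Earlier theories accommodate simple decrease by other means. Trust region methods may accept any decrease, but they test for sufficient decrease when updating the radius. Pattern search confines its iterates to lattices [15], for which certain parameters must be *rational* [3]. The method of [4] excludes neighborhoods of previously visited points. For analytic costs, convergence to a single point was proved in [1] under a sufficient decrease hypothesis, and we use that argument once sufficient decrease has been derived.

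The closest predecessor of our method of proof is due to Lagarias and Wang [9]. They used the Noetherian property of analytic sets to extract a periodic product from an infinite product of matrices. We also extract a repeatable block of steps, here for maps that are neither linear nor invertible. The new point is that repeating this block carries analytic identities to step lengths far shorter than any the algorithm uses, where those identities are impossible.

Section 2 describes the model, and Section 3 proves the general theorem. Section 4 contains the results on simple decrease, including an $O(\varepsilon^{-2})$ evaluation bound and rates of convergence. Their constants depend on the problem, and we do not estimate them. The Appendix shows what fails without irrationality, without analyticity, and without the bound on the step length.

## 2. Framework and Preliminaries

Throughout, "analytic" means real analytic.

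**(2.1) Definition:** $M$ is an open subset of a Euclidean space, $\Omega\subset M$ is nonempty and compact, and $\Delta\subset M$ is the set of *desirable points*. The *branches* $a_1,\dots,a_p:M\to M$ are analytic maps, and $c:M\to\mathbb R$ is the *cost*. □

**(2.2) Algorithm Model:** For $z\in\Omega$, let $A(z)$ be a subset of $\Omega\cap\{a_1(z),\dots,a_p(z)\}$.

*Step 0:* Select $z_0\in\Omega$ and put $i=0$.

*Step 1:* If $A(z_i)$ is empty, stop. Otherwise select $z_{i+1}\in A(z_i)$.

*Step 2:* Increase $i$ by one and return to Step 1. □

Following [14], we call the model *convergent* if every accumulation point of every infinite sequence it generates lies in $\Delta$. No regularity is required of the rule that selects the branches.

**(2.3) Definition:** A *word* is a finite string $w=j_1\cdots j_\ell$ of branch indices. We write $a_w=a_{j_\ell}\circ\cdots\circ a_{j_1}$, and the empty word gives the identity. A *factor* of a finite or infinite string is a finite block of consecutive letters.

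A *chain* is a pair $(z,w)$ with $z\in M$. Its length is that of $w$. Its *points* are the $a_u(z)$ with $u$ a prefix of $w$, and it *ends* at $a_w(z)$. Its *subchains* are the pairs $(a_u(z),v)$ with $uv$ a prefix of $w$. A chain is *neutral* if $c$ has the same value at all its points. □

**(2.4) Notation:** For $E\subset M$, $\mathcal I(E)$ is the ideal of analytic functions $M\to\mathbb R$ that vanish on $E$. □

We shall use three classical results.

**(2.5) Facts:**

(i) The ring of germs of analytic functions along a closed cube is Noetherian (Frisch [7]).

(ii) Let $\mathcal L$ be an infinite set of words on a finite alphabet that contains all factors of its members. Then there is an infinite string $\omega$ such that every factor of $\omega$ belongs to $\mathcal L$ and occurs in $\omega$ infinitely often, with bounded gaps. This follows from König's lemma and Birkhoff's theorem on uniformly recurrent points [8, Chapter 1].

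(iii) If $c$ is analytic near $\hat x$, there are $\theta\in[\frac12,1)$ and $C>0$ such that $|c(x)-c(\hat x)|^\theta\le C\|\nabla c(x)\|$ near $\hat x$ (Łojasiewicz [10]). □

**(2.6) Lemma:**

a) Every nonempty family of subsets of $\Omega$ has a member $E$ whose ideal $\mathcal I(E)$ is maximal among the ideals of the members.

b) If $\mathcal I(E)=\mathcal I(E')$, then $\mathcal I(a_w(E))=\mathcal I(a_w(E'))$ for every word $w$.

*Proof:* a) It suffices to show that an increasing sequence $\mathcal I(E_1)\subset\mathcal I(E_2)\subset\cdots$, with $E_k\subset\Omega$, is eventually constant. Cover $\Omega$ by finitely many closed cubes $Q\subset M$. By (2.5)(i), there is a $k_0$ such that, along each $Q$, the $\mathcal I(E_k)$ with $k\ge k_0$ all generate the same ideal of germs.

Let $h\in\mathcal I(E_k)$ with $k\ge k_0$. Near each $Q$, $h$ is a finite combination of members of $\mathcal I(E_{k_0})$ with analytic coefficients, so it vanishes on $E_{k_0}\cap Q$. Hence $h\in\mathcal I(E_{k_0})$.

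b) An analytic function $h$ belongs to $\mathcal I(a_w(E))$ exactly when $h\circ a_w\in\mathcal I(E)$. □

## 3. Sufficient Conditions Based on Nonresonance

In this section we state the new conditions and prove that they are sufficient.

**(3.1) Definition:** A finite set of positive numbers is *nonresonant* if no product of one or more of its elements, with repetitions allowed, equals $1$. □

**(3.2) Conditions:**

(i) $c$ is analytic, and $c(z')\le c(z)$ for all $z\in\Omega$ and $z'\in A(z)$.

(ii) $\Delta$ is the set of common zeros of a family of analytic functions on $M$, and $a_j(\Delta)\subset\Delta$ for all $j$.

(iii) There are a continuous *step length* $t:M\to(0,\infty)$ and a nonresonant set $\{\mu_1,\dots,\mu_p\}$ such that $t(a_j(z))=\mu_jt(z)$ for all $z\in M$ and all $j$.

(iv) There is a $\tau>0$ such that $c(a_j(z))\ne c(z)$ for all $j$ whenever $z\in M\setminus\Delta$, $c(z)\le\max_\Omega c$ and $t(z)\le\tau$. □

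**(3.3) Remark:** Condition (iv) says that short steps change the cost. The algorithm is not required to take such steps, and $\Omega$ may contain no point with $t(z)\le\tau$. The next lemma is what connects (iv) with the behavior of the algorithm. □

For $w=j_1\cdots j_\ell$ we write $\mu_w=\mu_{j_1}\cdots\mu_{j_\ell}$.

**(3.4) Lemma:** Suppose (3.2)(iii) holds. Let $\mathcal C$ be a family of chains whose points lie in $\Omega$. Assume that $\mathcal C$ contains all subchains of its members and contains arbitrarily long chains. Then there are a nonempty set $S\subset\Omega$ and a nonempty word $r$ such that

a) $(z,r)\in\mathcal C$ for every $z\in S$;

b) $\mu_r<1$;

c) $\mathcal I(a_r^k(S))=\mathcal I(S)$ for $k=0,1,2,\dots$, where $a_r^k$ is the $k$-th iterate of $a_r$.

*Proof:* Let $\mathcal L$ be the set of words of the chains in $\mathcal C$, and take $\omega$ from (2.5)(ii). For each pair of words $(u,v)$ such that $uv$ is a factor of $\omega$, define
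$$S(u,v)=\{a_u(z)\mid (z,uv)\in\mathcal C\}.$$
This is a nonempty subset of $\Omega$. Since $\mathcal C$ is closed under taking subchains, any two such pairs satisfy

**(3.5)** $\quad S(u',v')\subset S(u,v)$ if $u$ is a suffix of $u'$ and $v$ is a prefix of $v'$.

By (2.6)a), we can fix a pair $(u,v)$ for which $\mathcal I(S(u,v))$ is maximal.

At every occurrence of $uv$ in $\omega$, place a mark between $u$ and $v$. Let $r_1,r_2,\dots$ be the nonempty words between successive marks. Their lengths are bounded, so only finitely many different words occur among them. Each word $r_1\cdots r_k$ belongs to $\mathcal L$, and therefore
$$\mu_{r_1}\cdots\mu_{r_k}\le \frac{\max_\Omega t}{\min_\Omega t}\qquad\text{for all }k.$$
It follows that $\mu_r\le1$ for some $r=r_i$. Nonresonance gives $\mu_r<1$, which is b).

Because $r$ lies between two marks, $urv$ is a factor of $\omega$, $u$ is a suffix of $ur$, and $v$ is a prefix of $rv$. Put $S=S(u,rv)$. Then a) holds, and
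$$a_r(S)=S(ur,v).$$
By (3.5), both $S(u,rv)$ and $S(ur,v)$ are contained in $S(u,v)$. Their ideals contain $\mathcal I(S(u,v))$, and by maximality they equal it. Thus $\mathcal I(a_r(S))=\mathcal I(S)$. Part c) follows by induction from (2.6)b). □

**(3.6) Theorem:** Suppose Conditions (3.2) hold.

a) There is an integer $m\ge1$ such that every neutral chain of length $m$ with points in $\Omega$ ends in $\Delta$.

b) For every compact $K\subset\Omega\setminus\Delta$ there is a $\delta>0$ such that $c(z_m)\le c(z_0)-\delta$ whenever $z_0,\dots,z_m$ are successive iterates of (2.2) and $z_m\in K$.

c) Algorithm Model (2.2) is convergent.

*Proof:* a) Let $\mathcal C$ consist of the neutral chains whose points all lie in $\Omega\setminus\Delta$. By (3.2)(ii), a chain that ends outside $\Delta$ lies entirely outside $\Delta$. So if a) is false, $\mathcal C$ contains arbitrarily long chains.

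Take $S$ and $r$ from Lemma (3.4). Let $j$ be the first letter of $r$, and put $S_k=a_r^k(S)$. The analytic functions
$$c\circ a_r-c\qquad\text{and}\qquad c\circ a_j-c$$
vanish on $S$ by (3.4)a). By (3.4)c), they vanish on every $S_k$. The vanishing of the first shows inductively that $c\le\max_\Omega c$ on every $S_k$.

Choose $k$ so that $\mu_r^k\max_\Omega t\le\tau$. On $S_k$ we then have $t\le\tau$ and $c\circ a_j=c$, so (3.2)(iv) gives $S_k\subset\Delta$. The functions that define $\Delta$ therefore belong to $\mathcal I(S_k)=\mathcal I(S)$. Hence $S\subset\Delta$. This is impossible, because $S$ is a nonempty subset of $\Omega\setminus\Delta$.

b) Otherwise there are runs of $m$ steps that end in $K$ and whose total decrease tends to zero. Along a subsequence, they use the same word and their initial points converge. By (3.2)(i), the limit is a neutral chain in $\Omega$ that ends in $K$. This contradicts a).

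c) Suppose a generated sequence has an accumulation point outside the closed set $\Delta$. Then it visits some compact $K\subset\Omega\setminus\Delta$ infinitely often. By b) and (3.2)(i), $c(z_i)\to-\infty$, although $c$ is bounded on $\Omega$. □

## 4. Application to Methods with Simple Decrease

We now consider the minimization of a function $c$ on $\mathbb R^n$. Theorem (3.6) gives uniform decrease away from the stationary points. A second use of Lemma (3.4) will give the right amount of decrease near them as well.

**(4.1) Assumptions:**

(i) $c:\mathbb R^n\to\mathbb R$ is analytic, and for some $b$ the level set $L=\{x\mid c(x)\le b\}$ is nonempty and bounded.

(ii) The $n\times n$ matrix $P(x,t)$ is continuous on $\mathbb R^n\times[0,\infty)$ and analytic on $\mathbb R^n\times(0,\infty)$. It satisfies $\langle u,P(x,t)u\rangle>0$ for all $x$, all $t\ge0$ and all $u\ne0$. □

A step of length $t$ leads from $x$ to
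$$y(x,t)=x-tP(x,t)\nabla c(x).$$

**(4.2) Remark:** The choice $P=I$ gives the *gradient method*. The choice $P=B(x)^{-1}$, with $B$ analytic and positive definite, covers damped Newton, Gauss–Newton and scoring methods whenever their matrices have these properties.

If $c=\frac12\|F\|^2$, where $F$ is analytic with Jacobian $J$, then $P=(I+tJ^TJ)^{-1}$ gives the *Levenberg–Marquardt method* with damping parameter $1/t$. No rank condition on $J$ is needed. An upper bound on $t$ is then a lower bound on the damping. □

**(4.3) Algorithm:**

*Data:* $x_0\in L$.

*Parameters:* $\beta\in(0,1)$, $\gamma>1$, $\sigma>0$, $T\in(0,\infty]$.

*Step 0:* Put $i=0$ and $s=\sigma$.

*Step 1:* If $\nabla c(x_i)=0$, stop. Otherwise let $t_i$ be the first of the numbers $s,\beta s,\beta^2s,\dots$ for which
$$t_i\le T\qquad\text{and}\qquad c(y(x_i,t_i))<c(x_i).$$

*Step 2:* Put $x_{i+1}=y(x_i,t_i)$ and $s=\gamma t_i$. Increase $i$ by one and return to Step 1. □

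We need exact formulas for one step. With $P=P(x,t)$ and $y=y(x,t)$, define
$$H_1=\int_0^1\nabla^2c(x+s(y-x))\,ds,\qquad H_2=\int_0^1(1-s)\nabla^2c(x+s(y-x))\,ds,$$
$$G(x,t)=I-tH_1P,\qquad q(x,t,u)=\langle u,Pu\rangle-t\langle Pu,H_2Pu\rangle.$$
The functions $G$ and $q$ are continuous for $t\ge0$. Taylor's formula gives

**(4.4)** $\quad\nabla c(y)=G(x,t)\nabla c(x),\qquad c(x)-c(y)=t\,q(x,t,\nabla c(x)).$

The quadratic form $q(x,0,\cdot)$ is positive definite and $L$ is compact. Hence there is a $\tau\in(0,T)$ such that

**(4.5)** $\quad q(x,t,u)>0$ for all $x\in L$, $0\le t\le\tau$ and $u\ne0$.

In particular, Step 1 accepts any trial length not exceeding $\tau$, so the algorithm is well defined.

The following theorem is the central estimate. It does not depend on the rule by which the step lengths are chosen.

**(4.6) Theorem:** Suppose Assumptions (4.1) hold, $T<\infty$, and $\Lambda$ is a nonempty finite nonresonant set. Then there are an integer $m\ge1$ and an $\alpha>0$ with the following property.

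Let $x_0,\dots,x_m\in L$ and $t_0,\dots,t_{m-1}\in(0,T]$ satisfy $x_{i+1}=y(x_i,t_i)$ and $c(x_{i+1})\le c(x_i)$. Let each ratio $t_{i+1}/t_i$ be within distance $\alpha$ of $\Lambda$. Then, for at least one $i<m$,

**(4.7)** $\quad c(x_i)-c(x_{i+1})\ge\alpha\,t_i\|\nabla c(x_i)\|^2.$

*Proof:* Suppose not. For each integer $\nu\ge1$ there is then a run $(x_i^\nu,t_i^\nu)$ that satisfies the hypotheses with $m=\nu$ and $\alpha=1/\nu$, but violates (4.7) for all $i<\nu$. The gradients at these indices are nonzero, so we may put $u_i^\nu=\nabla c(x_i^\nu)/\|\nabla c(x_i^\nu)\|$. By (4.4),
$$0\le q(x_i^\nu,t_i^\nu,u_i^\nu)<1/\nu,$$
and $G(x_i^\nu,t_i^\nu)u_i^\nu$ is a positive multiple of $u_{i+1}^\nu$ when $i+1<\nu$.

A diagonal subsequence gives limits $x_i\in L$, $t_i\in[0,T]$ and unit vectors $u_i$ for all $i\ge0$. They satisfy $x_{i+1}=y(x_i,t_i)$, $c(x_{i+1})=c(x_i)$, and

**(4.8)** $\quad q(x_i,t_i,u_i)=0,\qquad G(x_i,t_i)u_i=\|G(x_i,t_i)u_i\|\,u_{i+1}.$

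By (4.5), $t_i>\tau$. The ratios therefore converge, and $t_{i+1}/t_i\in\Lambda$.

We first show that $\{x_i\}$ is eventually constant. Take
$$M=\mathbb R^n\times(0,\infty),\qquad\Omega=L\times[\tau,T],\qquad\Delta=\{(x,t)\in M\mid\nabla c(x)=0\},$$
with cost $c(x)$ and branches $a_\mu(x,t)=(y(x,t),\mu t)$ for $\mu\in\Lambda$. Let $A$ allow every branch that stays in $\Omega$ and does not raise the cost. Conditions (3.2)(i)–(iii) are immediate, and (iv) follows from (4.4) and (4.5).

The points $(x_i,t_i)$ form arbitrarily long neutral chains in $\Omega$. By Theorem (3.6)a), some $x_{i_0}=\hat x$ is stationary. Consequently $x_i=\hat x$ for all $i\ge i_0$.

We next consider the directions $u_i$. For the rest of the proof, $P$, $G$ and $q$ are evaluated at $x=\hat x$, where they are analytic in $(u,t)\in M$. At this point $H_1=2H_2=\nabla^2c(\hat x)$, so
$$\langle Pu,Gu\rangle=2q-\langle u,Pu\rangle.$$
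Thus $Gu$ and $q$ cannot both vanish when $u\ne0$. It follows that the maps
$$\hat a_\mu(u,t)=\left(\frac{Gu}{\sqrt{\|Gu\|^2+q^2+(1-\|u\|^2)^2}},\ \mu t\right),\qquad\mu\in\Lambda,$$
are analytic on all of $M$. By (4.8), for $i\ge i_0$ the map with $\mu=t_{i+1}/t_i$ sends $(u_i,t_i)$ to $(u_{i+1},t_{i+1})$.

Apply Lemma (3.4) to these branches, to the compact set $\{\|u\|=1\}\times[\tau,T]$, and to the family of all finite stretches of $\{(u_i,t_i)\}_{i\ge i_0}$. The analytic functions $q$ and $1-\|u\|^2$ vanish on the resulting set $S$. They therefore vanish on $\hat a_r^k(S)$ for every $k$. For large $k$, this gives a point with $\|u\|=1$, $t\le\tau$ and $q=0$, contrary to (4.5). □

**(4.9) Theorem:** Suppose Assumptions (4.1) hold, $T<\infty$, and $\log\gamma/\log\beta$ is irrational. Then Algorithm (4.3) has the following properties for every $x_0\in L$.

a) Inequality (4.7) holds at least once in every $m$ consecutive iterations, with $m$ and $\alpha>0$ independent of $x_0$.

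b) For $0<\varepsilon\le1$, a point with $\|\nabla c\|\le\varepsilon$ is reached after $O(\varepsilon^{-2})$ trial steps, with a constant independent of $x_0$.

c) Either the algorithm stops at a stationary point, or $\sum_i\|x_{i+1}-x_i\|<\infty$ and $\{x_i\}$ converges to a stationary point $\hat x$.

d) In the latter case, let $\theta$ be an exponent for which (2.5)(iii) holds at $\hat x$. Then $c(x_i)-c(\hat x)$ tends to zero at a geometric rate if $\theta=\frac12$, and is $O(i^{-1/(2\theta-1)})$ if $\theta>\frac12$.

*Proof:* a) Only trial lengths greater than $\tau$ can be rejected. By induction,
$$t_i\ge\underline t:=\min\{\sigma,\beta\tau\}.$$
Each ratio $t_{i+1}/t_i$ has the form $\gamma\beta^j$ with $j\ge0$, and is at least $\underline t/T$. The ratios therefore lie in a finite set $\Lambda$ of such numbers, independent of $x_0$.

A product of elements of $\Lambda$ equals $\gamma^k\beta^\ell$ with $k\ge1$ and $\ell\ge0$. By irrationality it differs from $1$. So Theorem (4.6) applies.

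For the remaining parts, write $g_i=\nabla c(x_i)$ and $\alpha'=\alpha\underline t$. Call $i$ *good* if (4.7) holds. At a good index the cost falls by at least $\alpha'\|g_i\|^2$.

b) If $\|g_i\|>\varepsilon$ for all $i<km$, then $k\alpha'\varepsilon^2\le b-\min_Lc$. This bounds the number of iterations. If iteration $i$ makes $j_i$ reductions, then
$$\underline t\le t_k=\sigma\gamma^k\beta^{j_0+\cdots+j_k}.$$
Hence $j_0+\cdots+j_k=O(k+1)$, which bounds the number of trials.

c) Suppose the run is infinite. Put $c^*=\lim c(x_i)$ and $e_i=c(x_i)-c^*>0$. Cover the compact set $L\cap\{c=c^*\}$ by finitely many neighborhoods from (2.5)(iii). This gives $\theta\in[\frac12,1)$ and $C$ such that $e_i^\theta\le C\|g_i\|$ for all large $i$. For large good $i$, concavity yields
$$e_i^{1-\theta}-e_{i+1}^{1-\theta}\ge(1-\theta)e_i^{-\theta}(e_i-e_{i+1})\ge\frac{(1-\theta)\alpha'}{C}\|g_i\|.$$
Since $\{e_i\}$ decreases, the sum of $\|g_i\|$ over the good indices is finite.

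Let $R\ge1$ bound $\|G\|$ on $L\times[0,T]$. By (4.4), $\|g_{i+1}\|\le R\|g_i\|$. Every $i\ge m-1$ is at most $m-1$ places after a good index. Hence $\sum_i\|g_i\|<\infty$. Since $tP$ is bounded on $L\times[0,T]$, the sequence $\{x_i\}$ has finite length. Its limit is stationary because $g_i\to0$.

d) For large good $i$ we have $e_i-e_{i+1}\ge\alpha'C^{-2}e_i^{2\theta}$, with the constants now taken at $\hat x$. If $\theta=\frac12$, each such step reduces $e_i$ by a fixed factor. If $\theta>\frac12$, convexity gives
$$e_{i+1}^{1-2\theta}-e_i^{1-2\theta}\ge(2\theta-1)\alpha'C^{-2}.$$
Both rates now follow from a) and the monotonicity of $\{e_i\}$. □

The irrationality hypothesis is also necessary.

**(4.10) Theorem:** Fix $\beta,\gamma,\sigma$ and $T<\infty$, and let (4.3) be either the gradient method or the Levenberg–Marquardt method. The following are equivalent.

a) $\log\gamma/\log\beta$ is irrational.

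b) For every analytic $c$ (respectively $F$), in any dimension, and every $x_0$ for which $\{c\le c(x_0)\}$ is bounded, the algorithm stops at or converges to a stationary point.

c) For every nonconstant polynomial $F$ in one variable, with $c=\frac12F^2$, almost every $x_0$ gives $\inf_i|c'(x_i)|=0$.

*Proof:* Theorem (4.9) shows that a) implies b). The costs in c) have bounded level sets, so b) implies c). Counterexample (A.1) shows that c) fails when a) fails. □

A weaker conclusion holds when there is no bound on the step length, as in the usual bold driver rule.

**(4.11) Corollary:** Suppose Assumptions (4.1) hold, $P$ does not depend on $t$, $T=\infty$, and $\log\gamma/\log\beta$ is irrational. Then every infinite run of (4.3) has a stationary accumulation point. If $c$ is convex, the run converges to the unique minimizer.

*Proof:* If no accumulation point is stationary, then $\|P(x_i)\nabla c(x_i)\|$ is bounded away from zero. Since $L$ is bounded, $T'=\sup_it_i$ is finite. The run is then also a run with $T'$ in place of $T$, which contradicts (4.9)c).

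For convex $c$ it follows that $c(x_i)\to\min c$. The minimizer is unique, because an analytic function that is constant on a segment is constant on the whole line, whereas $L$ is bounded. Compactness of $L$ now gives convergence. □

For $T=\infty$ and nonconvex $c$, we do not know whether all accumulation points must be stationary.

**(4.12) Remark:** For a given problem, the result does not depend on exact values of $\beta$ and $\gamma$. Near an irrational pair, the exponents $j$ in the proof of (4.9)a) have a common bound, and Theorem (4.6) allows the ratios to differ slightly from $\Lambda$. So for fixed $c,L,P,\sigma$ and $T<\infty$, the conclusions of (4.9) hold on an open set of pairs $(\beta,\gamma)$ containing all those with $\log\gamma/\log\beta$ irrational. □

**(4.13) Remark:** These results do not follow from the conditions compared in [14], applied to the given cost. The weakest of them, [14, (3.3)], requires the following. If $z_i\to z\notin\Delta$ and $c(z_i)\to c^*$, then for some $i$ all successors of $z_i$ have cost below $c^*$.

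Take $c(x)=x^2/2$, $P=1$ and $T>2$. The states
$$(x_i,t_i)=\left(1+\tfrac1i,\ 2-\tfrac1{i+1}\right)$$
converge to the undesirable state $(1,2)$, and $c^*=\frac12$. Each makes an accepted step to $x=-1$, where the cost is exactly $c^*$. □

## Appendix A - Counterexamples

We remove in turn the irrationality, the analyticity, and the bound on the step length.

**(A.1) Counterexample - Rational $\log\gamma/\log\beta$:** Suppose $\gamma^k\beta^\ell=1$ for integers $k\ge2$ and $\ell\ge1$. Let $\sigma>0$ and $T\le\infty$ be arbitrary. We construct a polynomial $F$ on $\mathbb R$ such that, for $c=\frac12F^2$, the derivative $c'(x_i)$ stays away from zero for an open interval of starting points.

The step is
$$y(x,t)=x-\frac{tF(x)F'(x)}{1+\zeta tF'(x)^2},$$
where $\zeta=0$ for the gradient method and $\zeta=1$ for the Levenberg–Marquardt method.

Let $t_0$ be the first of $\sigma,\beta\sigma,\dots$ that does not exceed $T$. Put $t_i=\gamma^{i-k}t_0$ for $1\le i\le k$. Then $t_1=\gamma\beta^\ell t_0$, $t_k=t_0$, and all $t_i\le T$. From now on, indices are read modulo $k$.

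Choose distinct points $p_0,\dots,p_{k-1}$, of which $p_2$ is the largest. Take them so close together that the equations
$$\frac{t_is_i}{1+\zeta t_is_i^2}=p_i-p_{i+1}$$
have solutions $s_i$ with $0<t_is_i^2<1$. We prescribe three sets of data for $F$.

(i) Let $F(p_i)=1$ and $F'(p_i)=s_i$. Then $y(p_i,t_i)=p_{i+1}$.

(ii) The derivative $\partial_xy(p_i,t_i)$ is an affine function of $F''(p_i)$, with slope
$$-\frac{t_i(1-\zeta t_is_i^2)}{(1+\zeta t_is_i^2)^2}\ne0.$$
Choose $F''(p_i)$ so that $\partial_xy(p_i,t_i)=s_i/(2s_{i+1})$.

(iii) Since $s_1<0$, the function $y(p_1,\cdot)$ is strictly increasing. The points $\xi_j=y(p_1,\gamma\beta^jt_0)$, $0\le j<\ell$, are determined by (i). They are distinct and lie to the right of $p_2$. Let $F(\xi_j)=2$.

Hermite interpolation provides a polynomial with these data. It is nonconstant, so $c$ has bounded level sets.

Put $e=c-\frac12$. Then $e(p_i)=0$ and $e'(p_i)=s_i\ne0$. By (ii),
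$$\frac{e(y(x,t_i))}{e(x)}\to\frac12\qquad\text{as }x\to p_i.$$
For small $\varepsilon>0$, let $U_i$ be the short open interval with endpoint $p_i$ that $e$ maps onto $(0,\varepsilon)$. Then $y(\cdot,t_i)$ maps $U_i$ into $U_{i+1}$ and strictly lowers the cost. By (iii), the trial lengths $\gamma\beta^jt_0$ with $j<\ell$ raise the cost on $U_1$.

A run started in $U_0$ therefore uses the lengths $t_0,\dots,t_{k-1}$ periodically. It remains in the intervals $U_i$, where $|c'|$ is bounded away from zero.

If (iii) is omitted, the construction works for any periodic sequence of step lengths. Thus Theorem (4.6) is false for every finite set $\Lambda$ that is resonant. □

**(A.2) Counterexample - A $C^\infty$ cost:** Let $\log\gamma/\log\beta$ be irrational, with fractional part $\rho\in(0,1)$. Take $P=I$ and $\sigma=T=1$. We construct a $C^\infty$ cost with bounded level sets, and a run on which its gradient stays away from zero.

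Write $\{\theta\}$ for the fractional part of $\theta$. As long as no trial length $t\le1$ is rejected, the algorithm uses $t_i=\beta^{\{i\rho\}}$. We shall build an arc, lying in a level surface, along which these steps move forever.

*A closed curve.* Choose $\delta>0$ such that $\rho$, $2\rho$ and $3\rho$ are at distance greater than $2\delta$ from the integers. Take finitely many smooth $1$-periodic functions $\psi_k\ge0$ with $\sum_k\psi_k^2=1$, each supported on an arc of $\mathbb R/\mathbb Z$ shorter than $\delta$. Put
$$v(\theta)=\big(\psi_k(\theta)\cos2\pi\theta,\ \psi_k(\theta)\sin2\pi\theta\big)_k.$$
This embeds $\mathbb R/\mathbb Z$ in a unit sphere. Moreover $v(\theta)\perp v(\theta')$ when $\theta-\theta'$ is at distance at least $\delta$ from the integers.

Choose $\kappa\in(0,1)$ with $\kappa=\beta(1-\kappa+\kappa^2)$, and put
$$w(\theta)=v(\theta)+\kappa v(\theta+\rho).$$
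The derivatives of the two terms are orthogonal and nonzero, so $w'\ne0$. If $w(\theta)=w(\theta')$, then
$$1=\langle v(\theta),v(\theta')\rangle+\kappa\langle v(\theta),v(\theta'+\rho)\rangle.$$
At most one term on the right is nonzero, and $\kappa<1$. Hence $\theta\equiv\theta'$ modulo $1$. So $w$ also embeds $\mathbb R/\mathbb Z$.

Write $w_j=w(s+j\rho)$ for $j=0,1,2$, and put $d=w_0-w_1$ and $D=2(1-\kappa+\kappa^2)$. The vectors $v(s+j\rho)$, $0\le j\le3$, are orthonormal, and the derivative of each is orthogonal to all four. Therefore

**(A.3)** $\quad\langle w_i',w_j\rangle=0,\qquad\|d\|^2=\|w_1-w_2\|^2=D,\qquad\langle d,w_1\rangle=-\tfrac12D,\qquad\langle d,w_2\rangle=-\tfrac12\beta D.$

*An arc.* Add a coordinate with unit vector $e$. Let $\varphi:[-\delta,0]\to[0,\pi/2]$ be smooth, equal to $0$ near $-\delta$ and to $\pi/2$ near $0$. Define
$$\chi=(1-\beta)\sin^2\varphi,\qquad p(s)=w_1+\chi d+(1-\beta)\sqrt D\,\sin\varphi\cos\varphi\;e.$$
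From (A.3) we obtain

**(A.4)** $\quad\|p-w_2\|^2=D,\qquad\|p\|^2=1+\kappa^2-\beta\chi D.$

Define a smooth arc $\Gamma$ on $[\rho,1+\rho]$ by
$$\Gamma(\theta)=w(\theta)\quad(\theta\le1+\rho-\delta),\qquad\Gamma(1+\rho+s)=p(s)\quad(-\delta\le s\le0).$$
This arc is embedded. Where $\chi=0$ it agrees with $w$. Where $\chi>0$ it lies strictly inside the sphere containing $w$, by (A.4). Finally, the orthogonal projection of $p(s)$ on the span of $\{v(s'+\rho)\mid-\delta\le s'\le0\}$ is $(1-\chi+\kappa\chi)v(s+\rho)$. The coefficient is positive, so $p$ is an injective immersion.

*The gradient along the arc.* Put
$$g(\theta)=\beta^{-\{\theta\}}\big(\Gamma(\theta)-\Gamma(\{\theta\}+\rho)\big).$$
Since $\Gamma$ is injective, $g$ never vanishes. Smoothness is in question only at $\theta=1$. For small $s<0$ we have $w_0-p(s)=\beta d$. It follows that $g(1+s)=\beta^{-s}d$ for small $s$ of either sign, so $g$ is smooth.

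Also $\langle\Gamma',g\rangle=0$. Indeed, for $\theta\le1+\rho-\delta$, the vector $g(\theta)$ lies in the span of $w(\theta)$, $w(\theta+\rho)$ and $e$, all of which are orthogonal to $w'(\theta)$. For $\theta=1+\rho+s$ with $-\delta\le s\le0$, it is a multiple of $p-w_2$. By (A.3) and (A.4),
$$\langle p',p-w_2\rangle=\tfrac12\big(\|p-w_2\|^2\big)'+\langle w_2',p-w_2\rangle=0.$$

*The cost.* Extend $\Gamma$ and $g$ smoothly a little beyond the endpoints. In a tubular neighborhood of the arc, let $\vartheta(x)$ be the parameter of the nearest point, and put
$$f(x)=\langle g(\vartheta(x)),\,x-\Gamma(\vartheta(x))\rangle.$$
On the original arc, $f=0$ and $\nabla f=g$. Using a cutoff, extend $f$ from a smaller neighborhood to a $C^\infty$ function that equals $\|x\|^2$ outside a bounded set. With one more real variable $\xi$, let
$$c(x,\xi)=f(x)+\xi^2/4.$$

A gradient step of length $t=\beta^{\{\theta\}}$ takes $(\Gamma(\theta),\xi)$ to $(\Gamma(\{\theta\}+\rho),(1-t/2)\xi)$. It strictly lowers $c$ when $\xi\ne0$. By induction, the run from $(\Gamma(1),1)$ accepts $t_i=\beta^{\{i\rho\}}$ at every iteration and keeps its $x$-component on the arc. Along this run, $\|\nabla c\|\ge\min\|g\|>0$. □

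**(A.5) Counterexample - Unbounded step lengths:** When $T=\infty$, a run need not converge to a single point, whatever $\beta$ and $\gamma$ are. Take $c(x)=(x^2-1)^2/4$, $P=1$ and $\sigma=1$.

The function $h_i(u)=\gamma^i(u^3-u)-u$ increases strictly on $[1,2]$, from $-1$ to at least $4$. Its inverse restricts to a continuous increasing map $\phi_i:[1,2]\to(1,2)$, and $\phi_i>\phi_{i+1}$.

The numbers $\phi_i\circ\cdots\circ\phi_{i+N}(1)$ increase with $N$. Their limits $u_i$ satisfy $u_i\ge u_{i+1}$ and $u_i=\phi_i(u_{i+1})$. Hence
$$u_i=\phi_i(u_{i+1})>\phi_{i+1}(u_{i+2})=u_{i+1}>1.$$
The points $x_i=(-1)^iu_i$ satisfy $x_{i+1}=x_i-\gamma^ic'(x_i)$, and their costs strictly decrease. They form a run of (4.3) in which every first trial is accepted and $|x_{i+1}-x_i|>2$. □

## References

[1] P.-A. Absil, R. Mahony and B. Andrews, "Convergence of the iterates of descent methods for analytic cost functions," SIAM J. Optim., 16, 2005, 531-547.

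[2] L. Armijo, "Minimization of functions having Lipschitz continuous first partial derivatives," Pacific J. Math., 16, 1966, 1-3.

[3] C. Audet, "Convergence results for generalized pattern search algorithms are tight," Optim. Eng., 5, 2004, 101-122.

[4] C. Audet, T. Denorme, Y. Diouane, S. Le Digabel and C. Tribes, "Adaptive direct search for blackbox optimization," arXiv:2507.23054.

[5] R. Battiti, "Accelerated backpropagation learning: Two optimization methods," Complex Systems, 3, 1989, 331-342.

[6] D. P. Bertsekas, *Nonlinear Programming*, 2nd ed., Athena Scientific, Belmont, Mass., 1999.

[7] J. Frisch, "Points de platitude d'un morphisme d'espaces analytiques complexes," Invent. Math., 4, 1967, 118-138.

[8] H. Furstenberg, *Recurrence in Ergodic Theory and Combinatorial Number Theory*, Princeton University Press, Princeton, New Jersey, 1981.

[9] J. C. Lagarias and Y. Wang, "The finiteness conjecture for the generalized spectral radius of a set of matrices," Linear Algebra Appl., 214, 1995, 17-42.

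[10] S. Łojasiewicz, *Ensembles semi-analytiques*, Lecture notes, I.H.E.S., Bures-sur-Yvette, 1965.

[11] D. W. Marquardt, "An algorithm for least-squares estimation of nonlinear parameters," J. Soc. Indust. Appl. Math., 11, 1963, 431-441.

[12] E. Polak, *Computational Methods in Optimization: A Unified Approach*, Academic Press, New York, 1971.

[13] N. Surjanovic, A. Bouchard-Côté and T. Campbell, "AutoGD: Automatic learning rate selection for gradient descent," arXiv:2510.09923, 2025.

[14] S. Tishyadhigama, E. Polak and R. Klessig, "A comparative study of several general convergence conditions for algorithms modeled by point-to-set maps," Memorandum No. UCB/ERL M77/78, University of California, Berkeley, 1977.

[15] V. Torczon, "On the convergence of pattern search algorithms," SIAM J. Optim., 7, 1997, 1-25.

[16] M. K. Transtrum and J. P. Sethna, "Improvements to the Levenberg-Marquardt algorithm for nonlinear least-squares minimization," arXiv:1201.5885, 2012.

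[17] T. P. Vogl, J. K. Mangis, A. K. Rigler, W. T. Zink and D. L. Alkon, "Accelerating the convergence of the back-propagation method," Biol. Cybern., 59, 1988, 257-263.

[18] W. I. Zangwill, *Nonlinear Programming: A Unified Approach*, Prentice-Hall, Englewood Cliffs, New Jersey, 1969.
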